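# Acceleration and Saturation in Purely Asynchronous Over-Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

In purely asynchronous over-relaxation, $k$ processes sweep their own subsets of the unknowns without waiting for one another. Baudet conjectured in 1976 that this method gains as much as SOR gains over Gauss-Seidel's method, and asked how the optimal relaxation factor depends on the execution times. Both questions are studied here, assuming that each relaxation uses current values.

For the Dirichlet problem on an $N\times N$ grid divided into strips, a rate of at least $c/(kN)$ is proved when sweep times lie in a fixed range. It suffices either that adjacent rows are never in progress together, or that sweeps run at a uniform pace with independent durations of bounded density. For fixed $k$ this is the order of SOR, as conjectured.

When each process misses each sweep independently with probability $\sigma$, Young's formula is extended to all irreducible Stieltjes matrices and all partitions. For ill-conditioned systems it gives the optimal mean-square rate within a factor close to 2. For the Dirichlet problem, as $N\to\infty$ with $\sigma\to0$ or $k\to\infty$, the optimum is found asymptotically, and the speed-up saturates at $\pi/\sigma$. A related limit is proved for all linear block descent methods driven by independent stationary Markov clocks.

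## 1 - Introduction

We consider the solution, on an asynchronous multiprocessor, of a linear system

$$x=Bx+f_0, \tag{1.1}$$

where $B$ has a zero diagonal and $A=I-B$ is symmetric and positive definite. For the Dirichlet problem on an $N\times N$ grid, Young [13] showed that over-relaxation raises the sequential rate of convergence from the order $N^{-2}$ to $2\pi/N$. We want to know how much of this gain survives without synchronization.

In [2], Baudet introduced the *Purely Asynchronous method*, in which each process cycles through a fixed subset of the components, using the latest values available. He measured an almost full speed-up. He closed by conjecturing that a relaxation factor $\omega$ would improve this method as SOR improves Gauss-Seidel's method, and he left open the optimal choice of $\omega$ for given distributions of the execution times.

The theory of Chazan and Miranker [4] and of Baudet allows only $\omega<2/(1+\rho(|B|))$, which is $1+O(N^{-2})$ for the Dirichlet problem. In [1] and [3], rates are obtained for asynchronous relaxation with bounded delays and randomly selected components. They are of the unaccelerated order. In [5], Chow, Frommer and Szyld study the asynchronous second order Richardson method. Their convergence theorem excludes the optimal synchronous parameters, and their experiments with those parameters show a gain that deteriorates as threads are added. Accelerated rates are known for other algorithms, which combine random sampling with auxiliary vectors [7], [8]. We know of no accelerated bound for Baudet's method itself.

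Our results are as follows. Throughout, a single relaxation is indivisible and uses current values.

- **The conjectured acceleration holds.** For the Dirichlet problem in strips, the rate is at least $c/(kN)$ for every schedule in which neighboring sweeps fit together often enough (theorem 1). Corollary 1 verifies this condition for deterministic and for random timings.
- **The best factor obeys an extension of Young's formula.** This is proved for irreducible $B\ge0$ when processes stall independently with probability $\sigma$ (theorem 2). For an ill-conditioned system, the optimal number of sweeps per digit has the order of that of synchronous SOR *plus $\sigma$ times that of block Jacobi's method*.
- **The speed-up saturates.** For the Dirichlet problem with such stalls, as $N\to\infty$ with $\sigma\to0$ or $k\to\infty$, the optimal mean-square rate per sweep is asymptotic to $(\sqrt{4\pi^2+\sigma^2k^2}-\sigma k)/N$ (theorem 3). The corresponding speed-up stays below $\pi/\sigma$.

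Section 2 defines the method, and sections 3, 4 and 5 prove these three results. Section 6 shows that, under Markovian timing, no linear descent correction removes the block Jacobi term. Concluding remarks, with the cases left open, are in the last section.

## 2 - The purely asynchronous over-relaxation method

Subtracting the solution, we take $f_0=0$, so that $x$ denotes the error. We write $\|x\|$ for the Euclidean norm and $\|x\|_X^2=x^TXx$. Logarithms are natural. The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise.

### 2.1 - Definition of the method

The $n$ components are partitioned into $k\ge2$ non-empty blocks, and block $p$ belongs to process $P_p$. We write $B=B_0+B_1$, where $B_0$ is the block diagonal part, and set $A_0=I-B_0$. The numbers

$$\lambda=\min_{x\ne0}\frac{x^TAx}{x^Tx},\qquad \mu=\min_{x\ne0}\frac{x^TAx}{x^TA_0x}$$

are, when $B\ge0$, the spectral gaps of the point and block Jacobi methods.

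**Definition 1:**

Let $0<\omega<2$. A *relaxation* of component $i$ adds the increment $\delta=-\omega(Ax)_i$ to $x_i$. A *sweep* of $P_p$ relaxes each component of block $p$ once, in a fixed order. In the *purely asynchronous over-relaxation method* (PAOR), each process repeats its sweep indefinitely.

A *schedule* is an interleaving of these relaxations, with non-decreasing execution times tending to infinity. The error after all relaxations up to time $t$ is $x(t)$, and the rate of convergence is

$$\mathcal R=\liminf_{t\to\infty}\,(-\log\|x(t)\|_A)/t. \qquad ∎$$

Set $g=1/\omega-1/2$. A relaxation with increment $\delta$ changes the energy according to

$$\|x_{\rm new}\|_A^2=\|x_{\rm old}\|_A^2-2g\delta^2. \tag{2.1}$$

### 2.2 - The model problem

In the *model problem*, the components are the points of $\{1,\dots,N\}^2$, and $B_{ij}=1/4$ if $i$ and $j$ are neighbors, and $0$ otherwise. We take $N=km$ with $m\ge2$. Block $p$ is the strip of rows $(p-1)m+1,\dots,pm$. It is swept in the natural order, row by row and from left to right. *Interface $p$* separates strips $p$ and $p+1$.

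Let $L$ and $U$ be the lower and upper triangular parts of $B$ in the natural order, and let $x_{(j)}$ be row $j$ of $x$. If $x$ is extended by zero to $\mathbb Z^2$, then $\|x\|_A^2$ is the sum of $(x_i-x_j)^2/4$ over all edges. Also $\lambda=1-\cos(\pi/(N+1))$, so that

$$\|x\|\le CN\|x\|_A. \tag{2.2}$$

**Lemma:**

For the model problem,

$$\|x_{(j)}\|^2\le4N\|x\|_A^2, \tag{2.3}$$

$$\|(L-U)x\|^2\le2\|x\|_A^2, \tag{2.4}$$

$$\big|x^TB_1x-\|x\|^2/(2m)\big|\le CN\|x\|_A^2, \tag{2.5}$$

$$c/(kN)\le\mu\le C/(kN). \tag{2.6}$$

**Proof:**

Each entry of $x$ is a sum of at most $N$ differences along its column. Each entry of $(L-U)x$ is a quarter of a signed sum of the four differences at that point. The Cauchy-Schwarz inequality gives (2.3) and (2.4).

We have $x^TB_1x=\frac12\sum_{p=1}^kx_{(pm)}^Tx_{(pm+1)}$. For any row $j$ of strip $p$,

$$\big|x_{(pm)}^Tx_{(pm+1)}-\|x_{(j)}\|^2\big|\le\sum_{l\text{ in strip }p}\|x_{(l+1)}-x_{(l)}\|\,\big(\|x_{(l+1)}\|+\|x_{(l)}\|\big).$$

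Average over $j$ and sum over $p$. The right side becomes at most $C\|x\|_A\|x\|$, and (2.5) follows from (2.2).

Finally, $1/\mu-1$ is the maximum of $x^TB_1x/x^TAx$, which is at most $CkN$ by (2.2) and (2.5). A fixed fraction of the interfaces lies in the middle half of the square. Hence the product of sines with eigenvalue $\lambda$ satisfies $x^TB_1x\ge ck\|x\|^2/N$, and the maximum is at least $ckN$. ∎

## 3 - Acceleration theorem

This section concerns the model problem. An asynchronous execution may never contain a complete SOR sweep of the grid. We show that SOR sweeps of two strips at a time, occurring at unrelated moments, are enough.

### 3.1 - A bound for arbitrary schedules

**Definition 2:**

A *handover* at interface $p$ consists of a sweep of $P_p$ and a sweep of $P_{p+1}$ with the following property. On each edge across the interface, the first sweep relaxes its endpoint before the second sweep relaxes the other endpoint, and neither endpoint is relaxed in between.

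For an integer $t\ge0$, let $\nu_p(t)$ be the least positive integer $\nu$ such that:

(a) some handover at interface $p$ is performed entirely within $(t,t+\nu]$;

(b) no point of the two strips is relaxed more than $\nu$ times between time $t$ and the end of this handover.

If there is no such integer, $\nu_p(t)=\infty$. We set

$$\Lambda_T=\frac1{kT}\sum_{t=0}^{T-1}\sum_{p=1}^{k-1}\nu_p(t)^3,\qquad \Lambda=\limsup_{T\to\infty}\Lambda_T. \qquad ∎$$

Only an average appears here, so execution times may be unbounded.

**Theorem 1:**

For the model problem, any schedule with $\Lambda_T<\infty$, any $\omega\in(0,2)$ and any $x(0)$,

$$\|x(T')\|_A\le\exp\Big(-\frac{c\,g\,T}{\Lambda_T(k^2+g^2N^2)}\Big)\|x(0)\|_A,\qquad T'=T+(kT\Lambda_T)^{1/3}. \tag{3.1}$$

In particular, if $\Lambda<\infty$, the choice $\omega=2/(1+2k/N)$ gives

$$\mathcal R\ge \frac{c}{\Lambda kN}. \tag{3.2}$$

**Proof:**

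Let $M=I/\omega-L=gI+A/2+(U-L)/2$. By (2.4) and $\|A\|\le2$, every vector $\phi$ satisfies

$$\|M^T\phi\|+\|A\phi\|\le g\|\phi\|+C\|\phi\|_A. \tag{3.3}$$

We use a partition of unity, as in the theory of Schwarz methods (see [12]). Define functions $\psi_1,\dots,\psi_{k-1}$ of the row number as follows. On strip 1, $\psi_1=1$. On strip $k$, $\psi_{k-1}=1$. On strip $p$, for $1<p<k$, $\psi_p$ rises linearly from 0 on the first row to 1 on the last, and $\psi_{p-1}=1-\psi_p$. All other values are zero.

Fix an integer $t<T$, and put $x=x(t)$ and $\phi_p=\psi_px$. Then $\sum_p\phi_p=x$, and both $\phi_p$ and $A\phi_p$ are supported in strips $p$ and $p+1$. Since $\psi_p$ has slope at most $2/m$, (2.3) gives

$$\|\phi_p\|^2\le8mN\|x\|_A^2,\qquad \|\phi_p\|_A^2\le C(1+N/m)\|x\|_A^2\le Ck\|x\|_A^2.$$

With $\kappa=k(1+g^2m^2)$, (3.3) therefore becomes

$$\|M^T\phi_p\|+\|A\phi_p\|\le C\sqrt\kappa\,\|x\|_A. \tag{3.4}$$

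Take the handover that defines $\nu_p=\nu_p(t)$. For a point $i$ of the two strips, let $u_i$ be its value just before its relaxation in the handover, and let $d_i$ be the increment. Put $u_i=d_i=0$ elsewhere.

When $i$ is relaxed, a neighbor $j$ in the two strips has the value $u_j+d_j$ if it precedes $i$ in the natural order, and $u_j$ otherwise. Across the interface, this is exactly the handover property. Thus $(Md+Au)_i=0$ wherever $\psi_p\ne0$, and

$$\phi_p^TAx=-(M^T\phi_p)^Td+(A\phi_p)^T(x-u). \tag{3.5}$$

Let $\Delta_p$ be the sum of the squares of all increments made in the two strips during $(t,t+\nu_p]$. Then $\|d\|^2\le\Delta_p$. By condition (b), the restriction of $x-u$ to the two strips has squared norm at most $\nu_p\Delta_p$. Summing (3.5) over $p$ and using (3.4), we obtain $\|x\|_A\le C\sqrt\kappa\sum_p\sqrt{\nu_p\Delta_p}$. Hence

$$\|x(t)\|_A^2\le C\kappa\Big(\sum_p\nu_p^3\Big)\Big(\sum_p\Delta_p/\nu_p^2\Big). \tag{3.6}$$

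We may assume $x(T')\ne0$. For a relaxation $r$, performed at time $t_r$, let $\varepsilon_r$ be its squared increment divided by the energy just before it. The energy never increases, each point belongs to at most two pairs of strips, and $t+\nu_p(t)\le T'$. So (3.6) implies

$$\frac1{\sum_p\nu_p(t)^3}\le C\kappa\sum_{r:\ t<t_r\le T'}\frac{\varepsilon_r}{\lceil t_r-t\rceil^2}.$$

Sum over $t=0,\dots,T-1$. The left side is at least $T/(k\Lambda_T)$ by convexity. The right side is at most $C\kappa\sum_r\varepsilon_r$, the sum being over $0<t_r\le T'$. By (2.1),

$$2g\sum_r\varepsilon_r\le\log\big(\|x(0)\|_A^2/\|x(T')\|_A^2\big).$$

Since $k\kappa=k^2+g^2N^2$, this proves (3.1). For (3.2), note that the stated $\omega$ has $g=k/N$, and that $T'/T\to1$. ∎

### 3.2 - Examples of schedules

We say that a row is *in progress* from its first to its last relaxation in a sweep.

**Corollary 1:**

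For the model problem, assume that the sweeps of each process occupy consecutive time intervals with lengths in $[1,\theta]$. The following bounds hold with $c$ depending only on $\theta$.

(i) For every such schedule, $g=\sqrt{k/N}$ gives $\mathcal R\ge c\,k^{-1/2}N^{-3/2}$.

(ii) If the two rows adjacent to an interface are never in progress together, $g=k/N$ gives $\mathcal R\ge c/(kN)$.

(iii) If the sweep durations are independent, with densities bounded by $\theta$, and each sweep proceeds at a uniform pace, $g=k/N$ gives $\mathcal R\ge c/(kN)$ almost surely.

**Proof:**

(i) Repeat the preceding proof with $\phi_p$ equal to the restriction of $x$ to strip $p$, for $p=1,\dots,k$. In place of the handover, use the first complete sweep of $P_p$ after time $t$. On the rows just outside the strip, let $u$ hold the values read during this sweep, and let $d=0$.

Then (3.5) holds whatever the interleaving. The quantity $\Delta_p$ now refers to the strip and its adjacent rows, and $\nu_p$ can be taken to be a constant depending on $\theta$. By (2.3), $\|\phi_p\|_A^2\le CN\|x\|_A^2$, so $\kappa$ becomes $N(1+g^2m)$. We obtain

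$$\mathcal R\ge cg/(kN+g^2N^2), \tag{3.7}$$

and (i) follows.

(ii) List in order of time the executions of the last row of strip $p$ and of the first row of strip $p+1$. Whenever one of the former is immediately followed by one of the latter, their sweeps form a handover. Every interval $(t,t+5\theta]$ contains such a handover. So $\Lambda$ is bounded in terms of $\theta$, and theorem 1 applies.

(iii) Fix $p$ and condition on the timing of $P_{p+1}$. Call a sweep of $P_p$ *clean* if its last row overlaps no first row of $P_{p+1}$. A sweep that is not clean must end within $2\theta/m$ after the start of a sweep of $P_{p+1}$. Given the earlier sweeps of $P_p$, this has probability at most $C(\theta)/m$.

Divide the sweeps of $P_p$ into groups of $\lceil\theta\rceil+2$. If all sweeps of a group are clean, a first row of $P_{p+1}$ falls between two of their last rows, and a handover results as in (ii). For $m\ge m_0(\theta)$, each group is clean with conditional probability at least $1/2$. The gaps between clean groups are then dominated by independent geometric variables.

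A gap of $G$ groups contributes at most $C(\theta)G^4$ to $\sum_t\nu_p(t)^3$. The strong law of large numbers gives $\Lambda\le C(\theta)$, and theorem 1 applies. For $m<m_0(\theta)$, (3.7) with $g=1/m$ already gives the result. ∎

Case (iii) involves no synchronization of any kind, and the processes may have different mean speeds. For a fixed number of processes, cases (ii) and (iii) give the order $1/N$ conjectured in [2]. The next sections show that the factor $k$ reflects a real loss.

## 4 - On the optimal relaxation factor

In this section, $B$ is non-negative and irreducible, so that $A$ is an irreducible Stieltjes matrix. The partition and the orders of the sweeps are arbitrary.

### 4.1 - Random stalls

**Definition 3:**

Let $0<\sigma<1$ and $q=1-\sigma$. In the *stall model*, time is divided into unit slots. In each slot, each process independently performs one sweep with probability $q$ and stalls with probability $\sigma$. The sweeps of a slot take effect in a fixed order of the processes. The *mean-square rate per sweep* is

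$$\mathcal R_2(\omega)=-\lim_{t\to\infty}\frac1{2qt}\log\max_{\|x(0)\|_A=1}\mathbb E\|x(t)\|_A^2. \qquad ∎$$

The limit exists by submultiplicativity. The cycle times are geometric, and $\sigma$ is their squared coefficient of variation.

For the model problem, this describes a concurrent execution. If the active processes advance row by row during the slot, the first row of strip $p+1$ is relaxed before the last row of strip $p$. Relaxations of non-neighboring points commute, so the outcome is that of the order $P_k,\dots,P_1$. We use this order for the model problem.

Write $B_0=L_0+U_0$ and $B_1=L_1+U_1$, with $U_0=L_0^T$ and $U_1=L_1^T$. Row $i$ of $L_0$ contains the couplings to earlier components of the same block. Row $i$ of $L_1$ contains the couplings to earlier blocks.

Consider one slot, leading from a given $x$ to $x'$. Let block $p$ of the vector $z$ be what $P_p$ would produce if it did not stall. Then

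$$\big(z+(\omega-1)x\big)/\omega=L_0z+U_0x+f,\qquad f=L_1x'+U_1x. \tag{4.1}$$

Block $p$ of $z$ and of $f$ depends only on the earlier processes. Independently of these, block $p$ of $x'$ equals that of $z$ with probability $q$, and that of $x$ otherwise.

### 4.2 - General bounds

Consider the equation

$$\rho\Big(B_0+\frac{\sqrt{\sigma+qs^2}}{s}\,B_1\Big)=\frac{2s}{1+s^2},\qquad 0<s<1. \tag{4.2}$$

Its left side decreases from $\infty$ to $\rho(B)<1$, and its right side increases from 0 to 1. It therefore has a unique root $s_*$. We put $\omega_*=1+s_*^2$.

**Theorem 2:**

In the stall model, with $B\ge0$ irreducible,

$$\tfrac12(2-\omega_*)\le\mathcal R_2(\omega_*)\le\sup_{0<\omega<2}\mathcal R_2(\omega)\le-\log(\omega_*-1).$$

The ratio of the outer terms tends to 2 as $\omega_*\to2$. For $\sigma=0$, (4.2) is Young's formula, and the corresponding bounds are due to Kahan [9] (see [11, chapter 4]). Stalls act as a strengthening of the couplings between different processes.

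**Proof:**

Write $s=s_*$ and

$$\gamma=1-s^2,\qquad b=\sigma+qs^2=1-q\gamma,\qquad \beta=\sqrt b. \tag{4.3}$$

*The lower bound.* Take $\omega=\omega_*$, and let $v>0$ be the Perron vector of the matrix in (4.2). For a non-negative matrix $X$, let $[X]$ be the diagonal matrix with entries $(Xv)_i/v_i$. Then (4.2) reads

$$s[B_0]+\beta[B_1]=(2s^2/\omega)I. \tag{4.4}$$

For $\tau>0$, summing the inequalities $2x_iy_j\le\tau x_i^2v_j/v_i+\tau^{-1}y_j^2v_i/v_j$ with weights $X_{ij}$ gives

$$2x^TXy\le\tau\,x^T[X]x+\tau^{-1}y^T[X^T]y. \tag{4.5}$$

Define

$$D=\frac2\omega I-\frac\gamma s[U_0]-\frac{q\gamma}\beta[U_1],\qquad V(x)=x^T(D-B)x.$$

We first check that $V$ is positive definite. By (4.4),

$$D=\frac1s[L_0]+s[U_0]+\frac\beta{s^2}[L_1]+\Big(\frac\beta{s^2}-\frac{1-b}\beta\Big)[U_1].$$

The last coefficient exceeds $s^2/\beta$ because $b>s^2$. Apply (4.5) with $y=x$, to $L_0$ with $\tau=1/s$ and to $L_1$ with $\tau=\beta/s^2$. This gives $V(x)\ge0$. If $V(x)=0$, then $x$ vanishes at both ends of every edge between blocks, and its values at the two ends of any other edge are in a fixed positive ratio. Irreducibility gives $x=0$.

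Now take the scalar product of (4.1) with $2(z-s^2x)$:

$$\frac2\omega\big(\|z\|^2-s^4\|x\|^2\big)=z^TB_0z-s^2x^TB_0x+2\gamma x^TL_0z+2(z-s^2x)^Tf. \tag{4.6}$$

The independence noted after (4.1) gives, for any block diagonal $X$,

$$q\,\mathbb E(z^TXz-s^2x^TXx)=\mathbb E\,x'^TXx'-b\,x^TXx.$$

It also gives

$$2q\,\mathbb E(z-s^2x)^Tf=2\,\mathbb E(x'-bx)^Tf=\mathbb E\big(x'^TB_1x'-b\,x^TB_1x+2q\gamma\,x^TL_1x'\big).$$

Using these identities, with $X=B_0$ and $X=D$, we deduce from (4.6) that

$$\frac{\mathbb EV(x')-bV(x)}q=\mathbb E\Big(z^T\big(D-\tfrac2\omega I\big)z-x^T\big(s^2D-\tfrac{2s^4}\omega I\big)x+2\gamma x^TL_0z+2\gamma x^TL_1x'\Big).$$

Bound the last two terms by (4.5), with $\tau=s$ and $\tau=\beta$ respectively, and use

$$\mathbb E\,x'^T[U_1]x'=q\,\mathbb E\,z^T[U_1]z+\sigma x^T[U_1]x.$$

The quadratic form in $z$ vanishes by the definition of $D$. The form in $x$ has the matrix

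$$-s^2D+\frac{2s^4}\omega I+\gamma\Big(s[L_0]+\beta[L_1]+\frac\sigma\beta[U_1]\Big)=\gamma\Big(s[B_0]+\beta[B_1]-\frac{2s^2}\omega I\Big)=0.$$

Hence $\mathbb EV(x')\le bV(x)$, and $\mathcal R_2(\omega_*)\ge-(\log b)/(2q)\ge\gamma/2$.

*The upper bound for $\omega\ge\omega_*$.* A relaxation is a linear map with determinant $1-\omega$, and the expected number of relaxations in $t$ slots is $qtn$. Average $\mathbb E\|x(t)\|_A^2$ over an $A$-orthonormal basis of starting vectors. By the arithmetic-geometric mean inequality for singular values, and then Jensen's inequality, this average is at least $(\omega-1)^{2qt}$. Thus $\mathcal R_2(\omega)\le-\log(\omega-1)\le-\log s^2$.

*The upper bound for $\omega<\omega_*$.* For $s^2\le r\le1$, let

$$Y(r)=rL_0+U_0+(\sigma+qr)L_1+U_1.$$

If $w>0$ is the Perron vector of $Y=Y(s^2)$, then

$$\rho(Y)\|v\|^2=\sum_{i,j}Y_{ij}v_i^2\frac{w_j}{w_i}\ge\sum_{i,j}\sqrt{Y_{ij}Y_{ji}}\,v_iv_j=v^T(sB_0+\beta B_1)v.$$

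Consequently

$$\rho(Y(s^2))\ge 2s^2/\omega_*=1-\gamma/\omega_*>1-\gamma/\omega.$$

On the other hand, $\rho(Y(1))=\rho(B)<1$. So there is an $r\in(s^2,1)$ with $\rho(Y(r))=1-(1-r)/\omega$.

Let $x$ be the Perron vector of this $Y(r)$. The expectation of (4.1), together with $\mathbb Ex'=\sigma x+q\,\mathbb Ez$, is a non-singular triangular system for $\mathbb Ez$, and $\mathbb Ez=rx$ solves it. Starting from $x$, we thus have $\mathbb Ex(t)=(\sigma+qr)^tx$. Since $\sigma+qr\ge r^q>s^{2q}$, Jensen's inequality gives $\mathcal R_2(\omega)\le-\log s^2$. ∎

**Corollary 2:**

Under the assumptions of theorem 2, if $\lambda\le1/32$, then

$$1\le(2-\omega_*)\Big(\frac1{\sqrt\lambda}+\frac\sigma\mu\Big)\le6,\qquad \frac12\le\Big(\frac1{\sqrt\lambda}+\frac\sigma\mu\Big)\sup_\omega\mathcal R_2(\omega)\le9.$$

**Proof:**

With the notations (4.3), set

$$a_0=1-\frac{2s}{1+s^2}=\frac{\gamma^2}{(1+s)^2(1+s^2)},\qquad a_1=\frac\beta s-1=\frac{\sigma\gamma}{s(s+\beta)}. \tag{4.7}$$

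Equation (4.2) says that $A-a_0I-a_1B_1$ is positive semidefinite and singular at $s=s_*$.

Semidefiniteness, tested on the Perron vector of $B$, gives $a_0\le\lambda$. It also gives $a_1(1/\mu-1)\le1$. Since $a_0\ge\gamma^2/8$ and $a_1\ge\sigma\gamma/2$, we get $\gamma\le\sqrt{8\lambda}\le1/2$ and $\sigma\gamma/\mu\le3$.

Singularity gives $1\le a_0/\lambda+a_1/\mu\le\gamma^2/\lambda+\sigma\gamma/\mu$, and hence $\gamma/\sqrt\lambda+\sigma\gamma/\mu\ge1$. This proves the first pair of inequalities. The second pair follows from theorem 2. ∎

## 5 - The speed-up for the model problem

For the model problem, corollary 2 and (2.6) show that the optimal rate has the order $1/(N(1+\sigma k))$. We now determine its leading term. Let

$$\eta=\sigma/(1+\sigma k)\le\min\{\sigma,1/k\}.$$

**Theorem 3:**

Consider the model problem in the stall model. As $\eta+1/N\to0$,

$$\sup_\omega\mathcal R_2(\omega)=\frac{\sqrt{4\pi^2+\sigma^2k^2}-\sigma k}N\,\Big(1+O\big(\eta^{1/3}+1/N\big)\Big). \tag{5.1}$$

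The same estimate holds for $2-\omega_*$, and for $\mathcal R_2(\omega)$ when $2-\omega=(1-\eta^{1/3})(2-\omega_*)$.

**Proof:**

Let $\gamma_*=2-\omega_*$. By corollary 2 and (2.6), $\gamma_*\le C/N$ and $\sigma\gamma_*N\le C\eta$.

*The value of $\gamma_*$.* At $s=s_*$ we have $a_1N\le C\eta$. By (2.5), the forms $a_1B_1$ and $(a_1/2m)I$ differ by at most $C\eta A$. Since $A-a_0I-a_1B_1$ is semidefinite and singular,

$$a_0+a_1/(2m)=\lambda(1+O(\eta)).$$

Up to factors $1+O(1/N)$, the numbers $a_0$, $a_1$ and $\lambda$ equal $\gamma_*^2/8$, $\sigma\gamma_*/2$ and $\pi^2/(2N^2)$. Hence

$$(N\gamma_*)^2+2\sigma k(N\gamma_*)=4\pi^2\big(1+O(\eta+1/N)\big).$$

This proves the estimate for $\gamma_*$. Theorem 2 then gives the upper bound in (5.1).

It remains to remove the factor $1/2$ from the lower bound. Let $\epsilon=\eta^{1/3}$ and $\gamma=(1-\epsilon)\gamma_*$. From now on, $s$, $b$, $\beta$, $a_0$, $a_1$ correspond to this $\gamma$ through (4.3) and (4.7), and $\omega=2-\gamma$.

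*A change of variables.* Let $W$ be the diagonal matrix whose entry at the point $(i_1,i_2)$ of strip $p$ is $s^{i_1+i_2-p}\beta^{-p}$. Its entries lie between two positive constants, and neighboring entries differ by $O(1/N)$. So $W$ and $W^{-1}$ are bounded in the norm $\|\cdot\|$ and, by (2.2), in the norm $\|\cdot\|_A$.

The map $X\mapsto W^{-1}XW$ multiplies $L_0$, $U_0$, $L_1$, $U_1$ by $1/s$, $s$, $1/\beta$, $\beta$ respectively. Put $x=Wy$, $x'=Wy'$, $z=Ww$, and

$$F=(s/\omega)I-L_0,\qquad K=F+F^T.$$

Then (4.1) becomes

$$Fw+s^2F^Ty=s\big(\beta^{-1}L_1y'+\beta U_1y\big). \tag{5.2}$$

We will use the two matrices

$$\hat A=K-\frac\beta sB_1=A-a_0I-a_1B_1,\qquad H=K-\frac s\beta B_1=A-a_0I+\Big(1-\frac s\beta\Big)B_1.$$

By (4.7), $a_0/\gamma$ and $a_1/\gamma$ increase with $\gamma$. Comparison with $\gamma_*$ gives

$$|y|^T(a_0I+a_1B_1)|y|\le(1-\epsilon)|y|^TA|y|\le(1-\epsilon)y^TAy.$$

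Since $0\le1-s/\beta\le a_1$, both $\hat A$ and $H$ lie between $\epsilon A$ and $2A$ as quadratic forms. In particular $K$, the block diagonal part of $\hat A$, is positive definite, and $y^TB_1y\le y^TKy$.

*First inequality.* Let $\alpha=\sigma+qs^4$, so that $\alpha-b^2=\sigma q\gamma^2$. Take the scalar product of (5.2) with $2q(w-s^2y)$. The left side becomes $q(w^TKw-s^4y^TKy)$. Taking expectations as in theorem 2,

$$\mathbb E\,y'^TKy'-\alpha\,y^TKy=2s\,\mathbb E(y'-by)^T\big(\beta^{-1}L_1y'+\beta U_1y\big)=\frac s\beta\big(\mathbb E\,y'^TB_1y'-b^2y^TB_1y\big).$$

The mixed terms cancel because $b=\beta^2$. Therefore

$$\mathbb E\|y'\|_H^2\le\alpha\|y\|_H^2+\sigma q\gamma^2\,y^TKy. \tag{5.3}$$

*Second inequality.* To absorb the last term of (5.3), set

$$Q=F-(qs/\beta)L_1,\qquad \Phi(y)=\|Qy\|^2_{\hat A^{-1}},\qquad \xi=y'-\sigma y-qw.$$

Eliminating $w$ from (5.2) gives

$$Qy'=bQy-qs^2\hat Ay+F\xi.$$

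We have $\mathbb E\xi=0$ and $b(Q+Q^T)=\sigma K+qs^2\hat A$. Expanding the square, we find

$$\mathbb E\Phi(y')=b^2\Phi(y)-\sigma qs^2\,y^TKy+\mathbb E\|F\xi\|^2_{\hat A^{-1}}.$$

Let a subscript $p$ denote restriction to strip $p$. Then $\xi_p=(\chi_p-q)(w-y)_p$, where $\chi_p$ is the indicator that $P_p$ sweeps. These vectors are martingale differences in the order of the processes. Since $(y'-y)_p=\chi_p(w-y)_p$,

$$\mathbb E\|F\xi\|^2_{\hat A^{-1}}=\sigma\sum_p\mathbb E\|F(y'-y)_p\|^2_{\hat A^{-1}}.$$

For any vector $\phi$, the entry $(F^T\phi)_i$ is $-a_0\phi_i/2$ plus a quarter of the sum of two edge differences of $\phi$. On the last row of a strip there is one more term, a quarter of the value of $\phi$ in the next row. By (2.2) and (2.3), $\|(F^T\phi)_p\|^2\le CN\|\phi\|_A^2$. By duality, $\|Fd\|^2_{\hat A^{-1}}\le CN\|d\|^2/\epsilon$ for any $d$ supported in one strip. Thus

$$\mathbb E\Phi(y')\le b^2\Phi(y)-\sigma qs^2\,y^TKy+\frac{C\sigma N}\epsilon\,\mathbb E\|y'-y\|^2. \tag{5.4}$$

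*Third inequality.* Each point is relaxed at most once in a slot, and $2g=\gamma/\omega$. So (2.1) gives

$$\mathbb E\|Wy'\|_A^2\le\|Wy\|_A^2-c\gamma\,\mathbb E\|y'-y\|^2. \tag{5.5}$$

*Conclusion.* Define

$$\Psi(y)=\|y\|_H^2+\frac{\gamma^2}{s^2}\Phi(y)+\frac{C_1\eta}\epsilon\|Wy\|_A^2,$$

and add (5.3), (5.4) and (5.5) with these weights. The terms in $y^TKy$ cancel. Since $\sigma\gamma N\le C\eta$, the terms in $\|y'-y\|^2$ have a non-positive sum if the absolute constant $C_1$ is large enough. Using $b^2\le\alpha$ and $\|Wy\|_A^2\le C\Psi(y)/\epsilon$, we obtain

$$\mathbb E\Psi(y')\le\big[\alpha+(1-\alpha)C\eta/\epsilon^2\big]\Psi(y).$$

As $1-\alpha=q\gamma(2-\gamma)$ and $\eta/\epsilon^2=\epsilon$, it follows that

$$\mathcal R_2(\omega)\ge\gamma(1-\gamma/2)(1-C\epsilon)\ge\gamma_*(1-C\epsilon-C/N). \qquad ∎$$

A single process executes ordinary SOR, whose optimal rate per sweep is asymptotic to $2\pi/N$, and its sweeps take $k$ times as long. If it loses the same fraction of its time to stalls, the optimal speed-up of PAOR is, in the regime of theorem 3, asymptotic to

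$$S(k)=k\Big(\sqrt{1+(\sigma k/2\pi)^2}-\sigma k/2\pi\Big). \tag{5.6}$$

This is close to $k$ when $\sigma k$ is small. It increases to the finite limit $\pi/\sigma$ as $k\to\infty$.

For comparison, let the processes wait for one another after each sweep. The resulting ordering is consistent, so Young's rate applies. The expected maximum of $k$ geometric cycle times is at most $1+(1+\log k)/q$. The synchronized method therefore has a speed-up of at least $k/(2+\log k)$. For fixed $\sigma$ and many processes, it beats PAOR by an unbounded factor, whatever the choice of $\omega$. This reverses the ranking observed in [2] without over-relaxation.

## 6 - Extension to other descent methods

One might hope to avoid the saturation by varying $\omega$ from point to point, or by replacing the sweeps with better local solvers. The next result excludes this under Markovian timing. Here $A$ is any symmetric positive definite matrix, and $A_0$ is its block diagonal part.

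**Definition 4:**

In a *Markovian descent method*, each process $P_p$ is driven by a stationary continuous-time Markov chain with finitely many states, and the chains are independent. Each transition of $P_p$ applies to the error a fixed linear map, which changes only block $p$ and does not increase $\|\cdot\|_A$. We let $J$ be an upper bound on the mean number of transitions of each process per unit time. ∎

**Theorem 4:**

If $Ax(0)=\mu A_0x(0)$, then every Markovian descent method satisfies

$$\|\mathbb Ex(t)\|_A\ge\big(1-\sqrt{J\mu t}\,\big)\|x(0)\|_A.$$

In particular, halving the expected norm of the error takes time at least $1/(4J\mu)$.

**Proof:**

The argument bounds a displacement by the number of transitions and the dissipation, as in the speed limits of stochastic thermodynamics [10].

Consider the joint chain, restricted to its states $\zeta$ of positive probability $\Pr(\zeta)$. A transition $e$ leads from $e^-$ to $e^+$, has stationary frequency $j_e$, and applies a map $T_e$. Let $u(\zeta)$ be the expectation of $x(t)$ given that the state at time $t$ is $\zeta$, and put $r_e=T_eu(e^-)-u(e^+)$. Since the frequencies into and out of each state balance,

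$$\Pr(\zeta)\,\dot u(\zeta)=\sum_{e:\ e^+=\zeta}j_er_e.$$

Let $h(t)=\sum_\zeta\Pr(\zeta)\|u(\zeta)\|_A^2$. The descent property and the same balance give

$$\dot h=\sum_ej_e\big(\|T_eu(e^-)\|_A^2-\|u(e^+)\|_A^2-\|r_e\|_A^2\big)\le-\sum_ej_e\|r_e\|_A^2.$$

The derivative of $\mathbb Ex(t)$ is $\sum_pw_p$, where $w_p$ is the sum of $j_er_e$ over the transitions of $P_p$. By independence, the transitions of $P_p$ alone also balance at each state. Hence $w_p$ is the sum of $j_e(T_e-I)u(e^-)$ over these transitions, and it is supported in block $p$. By the Cauchy-Schwarz inequality,

$$\Big\|\frac d{dt}\mathbb Ex(t)\Big\|_{A_0}^2=\sum_p\|w_p\|_A^2\le J\sum_ej_e\|r_e\|_A^2\le-J\dot h.$$

On integrating, the vector $d=\mathbb Ex(t)-x(0)$ satisfies $\|d\|_{A_0}^2\le Jt\,\|x(0)\|_A^2$. Finally,

$$|d^TAx(0)|=\mu|d^TA_0x(0)|\le\mu\|d\|_{A_0}\|x(0)\|_{A_0}\le\sqrt{J\mu t}\,\|x(0)\|_A^2,$$

which proves the theorem. ∎

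As an example, take the model problem, and let each process alternate between two states at unit rate. One transition relaxes the first row of its strip, and the other relaxes the remaining rows. By theorem 4 and (2.6), halving the expected error takes time at least $ckN$, for any relaxation factors in $(0,2)$.

In this example, each unit interval contains a handover at a given interface with conditional probability bounded below. The variables $\nu_p(t)$ then have exponential tails, and $\mathbb E\Lambda_T\le C$. By (3.1) and Markov's inequality, time $CkN$ suffices to halve the expected error. The order $kN$ given by (3.1) therefore cannot be improved.

## 7 - Concluding remarks

For a fixed number of processes, and under the timing conditions of section 3, asynchronous over-relaxation achieves on the Dirichlet problem the gain that Baudet expected. Under random stalls, however, this gain cannot be combined with an unlimited parallel speed-up. Equation (4.2) gives a nearly optimal factor, and equation (5.6) shows when additional processes stop being useful.

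The results have a simple interpretation, on which the proofs do not rely. Garabedian [6] observed that SOR with $\omega$ near 2 behaves like a damped wave equation. Irregular timing adds friction at each interface, and adjusting $\omega$ cannot remove it.

Several cases remain open. We have not treated outdated values, for which (2.1) fails. When adjacent rows are persistently in progress together, in an arbitrary interleaving, we have proved only the bound of corollary 1(i). The optimal factor has been located only for geometric cycle times, and in the mean-square sense. When both $k$ and $\sigma$ are fixed, we know the optimal rate only within the bounds of theorem 2. Finally, theorem 4 does not apply to methods with auxiliary vectors, such as those of [7] and [8].
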